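\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,microtype,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sK}{\mathsf{K}}
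\newcommand{\sd}{\mathsf{d}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Parameter Selection for Jump--Diffusion Stochastic Master Equations without the Nondemolition Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter of a monitored quantum system can be estimated by running one filter for each point of a grid. Liang, Xiao, Dong and Petersen showed that, for quantum nondemolition (QND) measurements, a suitably designed bank of filters locates a true value lying off the grid. We remove the QND assumption. For every finite-dimensional jump--diffusion stochastic master equation whose counting channels each admit an invertible Kraus operator, we prove that a filter with a small model error $\eps$ and a full-rank initial state loses log-likelihood at rate $O(\eps^2)$, with exponential tail bounds that hold uniformly in time. Irreducibility, purification and filter stability are not assumed. For Lipschitz families of such models over a compact subset of $\mathbb{R}^p$, it follows that all sufficiently fine banks locate the parameter if and only if it is identifiable. Under first-order identifiability, a net of mesh $h$ reaches accuracy $O(h)$ with high probability after time $O(h^{-2})$, and successive refinement gives the almost sure rate $\sqrt{\log\log t/t}$. The constants depend on the true parameter. The invertibility assumption cannot be weakened to positivity of the counting intensities, but it can always be enforced by adding artificial clicks to the record.
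\end{abstract}

\section{Introduction}

The conditional state of a continuously monitored quantum system solves a stochastic master equation (SME), driven by diffusive signals and by detector clicks~\cite{Belavkin,BH}. When the equation contains an unknown parameter, a standard procedure feeds the measurement record to finitely many filters, each built on a candidate value, and compares their likelihoods~\cite{GW,CG,Six}. For a continuous parameter, every candidate is typically wrong. One then needs to know whether the bank prefers a slightly wrong candidate to a badly wrong one.

Liang, Xiao, Dong and Petersen~\cite[Theorem~3.5]{LXDP} answered this question for quantum nondemolition (QND) measurements. They proved exponentially fast selection under a tolerance condition on the candidates, designed grids for scalar parameters, and left general measurements open. Their proof uses the fact that a QND record is a finite mixture of processes with independent increments. For more general discrete-time trajectories, Bompais, Amini and Pellegrini~\cite{BAP} proved exponential selection when the true value is a candidate. They observed that otherwise the bank minimizes a relative entropy rate, and based a heuristic refinement procedure on this, without bounding the resulting error. Other asymptotic results concern discrete-time QND measurements~\cite{BGaP}, the output state and additive statistics of irreducible systems~\cite{CBG,GKG}, and many independent records of fixed length~\cite{KN}. For classical Wonham filters with a mixing signal, robustness to model error is proved in~\cite{CvH}.

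We treat arbitrary finite-dimensional jump--diffusion SMEs with \emph{nonsingular} counting channels, meaning that each channel admits an invertible Kraus operator. This holds for all diffusive models and for all detectors with dark counts. In the QND case it is the positivity of the counting intensities, which~\cite{LXDP} requires of the candidates. The dynamics may have transient parts, several invariant states and dark subspaces, and detection may be imperfect.

The first result (Proposition~\ref{prop:reject} and Theorem~\ref{thm:robust}) concerns the rate $\sK_j(\hat M)$ at which a candidate model $\hat M$ loses log-likelihood against an ergodic component $j$ of the true model $M$. For nonsingular $M$ and all $\hat M$ close to it,
\begin{equation}\label{eq:intro}
c\,\sd_j(\hat M)^2\le \sK_j(\hat M)\le C\|\hat M-M\|^2 ,
\end{equation}
where $\sd_j$ is an explicit distance between finitely many moments. Both bounds hold along the whole trajectory, up to a random constant with exponential tails. The second result (Theorem~\ref{thm:main}) is the corresponding selection theorem for Lipschitz families of nonsingular models with a vector parameter. If some candidate is within a small distance $h$ of the true value, then every candidate at moment distance more than $Ch$ is eliminated exponentially fast, whatever the rest of the bank looks like. We deduce a necessary and sufficient condition for consistency and, under first-order identifiability, error bounds whose orders cannot be improved in general. The constants depend on the true model and are not explicit.

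The main work is the upper bound in~\eqref{eq:intro}. It is a lower bound on the top Lyapunov exponent of a perturbed and possibly reducible matrix product. For independent matrices, continuity and H\"older bounds for this exponent are studied in~\cite{FK,AEV,Barrientos}. Those results do not apply to the dependent noise of a quantum trajectory, and we need the exponent two. The danger is that a wrong filter gets trapped near a subspace that explains the data poorly. We measure its state in a seminorm adapted to the perturbation, in which such traps disappear. This construction imitates the choice of a lattice in Ribet's lemma~\cite{Ribet}; a rescaling transverse to an invariant subspace also appears in~\cite{Barrientos}. A renewal argument then shows that the filter suffers a bounded loss about once every $\|\hat M-M\|^{-2}$ units of time, at most.

Section~\ref{sec:filters} sets up the model and proves~\eqref{eq:intro}. Section~\ref{sec:est} treats parameter selection, a Hamiltonian example and singular counting channels. Three auxiliary lemmas are proved in the appendices.

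\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. The Hilbert space $\HH$ has finite dimension $N$, its set of density operators is $\mathcal S(\HH)$, and $\Pi_{\UU}$ is the orthogonal projection onto a subspace $\UU$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. A \emph{word} $w$ in given operators is a finite product of them, possibly empty, and $|w|$ is its length. Positive constants $c,C$ may change from line to line. For a nonnegative supermartingale $X$ with deterministic $X_0$ we use Ville's inequality $\PP(\sup_tX_t\ge a)\le X_0/a$ and its consequence $\EE\sup_t\sqrt{X_t}\le2\sqrt{X_0}$.

\section{Asymptotic properties of mismatched quantum filters}\label{sec:filters}

\subsection{Models and likelihoods}\label{sec:setup}

A \emph{model} is a tuple of operators on $\HH$,
\[
M=\big(H,\ (L_k)_{k\in[N_D]},\ (C_{k,a})_{k\in[N_J],a\in[N_C]},\ (A_l)_{l\in[N_P]}\big),\qquad H=H^*.
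\]
Models with given numbers of operators form a real vector space, on which we fix a norm. With $X$ running over all $L_k$, $C_{k,a}$ and $A_l$, put
\begin{align*}
G&=-\mathfrak iH-\tfrac12\textstyle\sum_XX^*X, &\cL(\rho)&=G\rho+\rho G^*+\textstyle\sum_XX\rho X^*,\\
\cH_k(\rho)&=L_k\rho+\rho L_k^*, &\cJ_k(\rho)&=\textstyle\sum_aC_{k,a}\rho C_{k,a}^*.
\end{align*}
The SME, with its right-hand side evaluated at $\rho=\rho(t-)$, is
\begin{equation}\label{eq:SME}
d\rho(t)=\cL(\rho)dt+\sum_k\big(\cH_k(\rho)-\rho\Tr\cH_k(\rho)\big)dW_k
+\sum_k\Big(\frac{\cJ_k(\rho)}{\Tr\cJ_k(\rho)}-\rho\Big)\big(d\sN_k-\Tr\cJ_k(\rho)\,dt\big).
\end{equation}
The $W_k$ are independent Wiener processes, and the counting process $\sN_k$ has intensity $\Tr\cJ_k(\rho)$. The \emph{record} is $(Y,\sN)$, where $dY_k=dW_k+\Tr\cH_k(\rho)\,dt$. Coupling strengths, efficiencies and cross-talk are absorbed in the $L_k$ and $C_{k,a}$, and undetected emission in the $A_l$. A dark count rate $\theta_k$ corresponds to a Kraus operator $C_{k,a}=\sqrt{\theta_k}\,\II$. Thus~\eqref{eq:SME} includes the equation studied in~\cite{LXDP}.

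We work on the space of records, with its natural filtration $(\cF_t)$. The shift $\vartheta_s$ retains the increments after time $s$. Under the reference measure $\WW$, the $Y_k$ and $\sN_k$ are independent Wiener and unit-rate Poisson processes. Let
\begin{equation}\label{eq:linear}
d\Phi_t=\Big[\cL\,dt+\sum_k\cH_k\,dY_k+\sum_k(\cJ_k-\mathrm{id})(d\sN_k-dt)\Big]\Phi_{t-},\qquad\Phi_0=\mathrm{id}.
\end{equation}
We use the following standard facts~\cite{BH,Pellegrini}. The maps $\Phi_t$ are completely positive, $\Phi_{s+t}=(\Phi_t\circ\vartheta_s)\Phi_s$, and $\EE_\WW\Phi_t=e^{t\cL}$. The law $\PP_\rho$ of the record with initial state $\rho$ has density $Z^\rho_t=\Tr\Phi_t(\rho)$ on $\cF_t$, and $\rho(t)=\Phi_t(\rho)/Z_t^\rho$. Given the past at a stopping time $\tau$, the shifted record has law $\PP_{\rho(\tau)}$. The map $\rho\mapsto\PP_\rho$ extends linearly and monotonically to positive operators.

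Objects attached to a candidate model $\hat M$ carry a hat. \emph{All candidate filters start from a fixed positive definite state $\hat\rho_0$}, and $\hat Z_t=\hat Z_t^{\hat\rho_0}$.

\begin{assumption}[Nonsingular counting channels]\label{asm:ns}
For each $k\in[N_J]$, some linear combination of the operators $C_{k,a}$, $a\in[N_C]$, is invertible.
\end{assumption}

A model satisfying Assumption~\ref{asm:ns} is called \emph{nonsingular}. This is an open condition, and it implies $\min_{\rho\in\mathcal S(\HH)}\Tr\cJ_k(\rho)>0$.

A model is \emph{perfect} if $N_P=0$ and $N_C=1$. Then $\Phi_t(\rho)=S_t\rho S_t^*$, where
\begin{equation}\label{eq:S}
dS_t=\Big[\big(G+\tfrac12N_J\big)dt+\sum_kL_k\,dY_k+\sum_k(C_k-\II)\,d\sN_k\Big]S_{t-},\qquad S_0=\II .
\end{equation}
We put $S_{s,t}=S_{t-s}\circ\vartheta_s$, and write $\PP_\psi$ for $\PP_{\psi\psi^*}$.

Every nonsingular model has a perfect nonsingular \emph{completion}. Replace $C_{k,a}$ by $\sum_bu^k_{ab}C_{k,b}$, where the unitary matrix $u^k$ makes all these operators invertible. Almost every unitary does so, because $z\mapsto\det\sum_bz_bC_{k,b}$ is a nonzero homogeneous polynomial. Then give each pair $(k,a)$ its own counter and each $A_l$ its own diffusive channel. This changes neither $G$ nor $\cL$. Summing the counts over $a$ and discarding the new diffusive signals recovers the original record. Moreover, $\Phi_t(\rho)$ is a positive multiple of the conditional expectation of $S_t\rho S_t^*$ given that record. Since $S_t$ is invertible, $\Phi_t(\II)$ is almost surely positive definite.

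\subsection{Sectors and likelihood exponents}

An \emph{enclosure} is a subspace invariant under $G$ and all $L_k$, $C_{k,a}$, $A_l$. We use two facts about finite-dimensional Lindblad semigroups~\cite{BN,SW}.
\begin{enumerate}[label=(F\arabic*)]
\item Each minimal nonzero enclosure $\UU$ supports a unique invariant state $\rho_\UU$. Its support is $\UU$, and $e^{t\cL}\rho\to\rho_\UU$ for every state $\rho$ supported in $\UU$.
\item If $\Pi$ projects onto the sum of the minimal enclosures, then $\Tr\big((\II-\Pi)e^{t\cL}\rho\big)\to0$ for every state $\rho$.
\end{enumerate}
By finite dimensionality, both convergences are exponential and uniform in $\rho$.

By (F1) and the Markov property, $\PP_{\rho_\UU}$ is stationary and mixing. Hence two such laws are equal or mutually singular. Choose finitely many minimal enclosures that span the range of $\Pi$, and let $\bar\rho$ be the average of their invariant states. Every $\PP_{\rho_\UU}$ is dominated by a multiple of $\PP_{\bar\rho}$, so only finitely many distinct laws occur. Denote them by $\QQ^1,\dots,\QQ^{\mathbf j}$. They are the continuous-time counterparts of the sectors of~\cite{BGrP}.

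For each $j$ fix a minimal enclosure $\HH_j$ with law $\QQ^j$. Let $\rho_j$ be its invariant state and $Z^j_t=Z_t^{\rho_j}$. By ergodicity there is a random variable $\cR$ with values in $[\mathbf j]$ such that $\cR\circ\vartheta_1=\cR$ and $\QQ^j(\cR=j)=1$. The next lemma passes from the laws $\QQ^j$ to an arbitrary initial state.

\begin{lemma}[Change of initial state]\label{lem:transfer}
Let $\bar\QQ=\sum_j\QQ^j$. There are $c,C>0$ such that, for every $\rho_0\in\mathcal S(\HH)$ and every event $\cE$:
\begin{enumerate}[label=(\roman*)]
\item $\PP_{\rho_0}(\vartheta_t^{-1}\cE)\le C\bar\QQ(\cE)+Ce^{-ct}$ for all $t\ge0$;
\item if $M$ is nonsingular, $\PP_{\rho_0}(\cE)\le C\,\bar\QQ(\cE)^c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\PP_{\bar\rho}\le\bar\QQ$ and $\Pi\le C\bar\rho$. Every positive operator $\sigma$ satisfies
\begin{equation}\label{eq:pinch}
\sigma\le2\Pi\sigma\Pi+2(\II-\Pi)\sigma(\II-\Pi).
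\end{equation}
Taking $\sigma=e^{t\cL}\rho_0$ and using (F2) gives (i).

For (ii), it suffices to prove $\PP_{\rho_0}(\cE)\le C\,\PP_{\bar\rho}(\cE)^c$ in the completion. Let $\sigma=S_t\rho_0S_t^*$ and $\gamma_t=\|S_t\|^2\|S_t^{-1}\|^2$. As $S_t$ maps the range of $\Pi$ onto itself, $\Pi\sigma\Pi\le C\gamma_tS_t\bar\rho S_t^*$. Conditioning on $\cF_t$ and using~\eqref{eq:pinch}, we obtain for every $a>0$
\[
\PP_{\rho_0}(\cE)\le\PP_{\rho_0}(\gamma_t>e^{at})+Ce^{at}\PP_{\bar\rho}(\cE)+2\Tr\big((\II-\Pi)e^{t\cL}\rho_0\big).
\]
The first term is at most $e^{-at}\EE_\WW[\|S_t\|^2\gamma_t]$. By the moment bounds in Appendix~\ref{app:linear}, this is at most $Ce^{-t}$ for large $a$. Choose $t$ with $e^{-2at}=\PP_{\bar\rho}(\cE)$, or let $t\to\infty$ if this probability is zero.
\end{proof}

The existence of likelihood exponents follows from subadditivity, as in~\cite{BAP,BGrP}.

\begin{proposition}[Likelihood exponents]\label{prop:exp}
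Let $M$ be any model and let $\hat M$ be nonsingular. The limits along the integers
\[
s_j=\lim_m\frac1m\EE_{\QQ^j}\log Z^j_m,\qquad \sK_j(\hat M)=\lim_m\frac1m\EE_{\QQ^j}\log\frac{Z^j_m}{\hat Z_m}
\]
exist and are finite. For every $\rho_0$, we have $t^{-1}\log\hat Z_t\to s_\cR-\sK_\cR(\hat M)$, $\PP_{\rho_0}$-almost surely.
\end{proposition}

\begin{proof}
Write $\hat\mu_k=\Tr\hat\cH_k(\hat\rho(t-))$ and $\hat\nu_k=\Tr\hat\cJ_k(\hat\rho(t-))$. It\^o's formula gives
\[
d\log\hat Z_t=\sum_k\big(\hat\mu_k\,dY_k-\tfrac12\hat\mu_k^2\,dt\big)+\sum_k\big(\log\hat\nu_k\,d\sN_k-(\hat\nu_k-1)dt\big).
\]
All integrands are bounded. Hence, under any $\PP_\rho$, the variables $\sup_{m\le t\le m+1}|\log(\hat Z_t/\hat Z_m)|$ are bounded in $L^2$, and almost surely $o(m)$. It is therefore enough to consider integer times.

The sequence $g_m=\log\Tr\hat\Phi_m(\II)$ differs from $\log\hat Z_m$ by a bounded amount, and $g_{m+n}\le g_m+g_n\circ\vartheta_m$. By Kingman's theorem, $g_m/m$ converges to a finite constant, $\QQ^j$-almost surely and in mean. The sequence $\log\Tr\Phi_m(\Pi_{\HH_j})$ is subadditive in the same way and differs from $\log Z^j_m$ by a bounded amount. Since $0\le\EE_{\QQ^j}\log Z^j_m<\infty$, the limit $s_j$ exists. This proves the statement under each $\QQ^j$.

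Let $\cE$ be the event that $g_n/n$ does not tend to $s_\cR-\sK_\cR(\hat M)$. Since $\hat\Phi_m(\II)$ is positive definite, $g_{m+n}-g_n\circ\vartheta_m$ is almost surely bounded in $n$. Thus $\PP_{\rho_0}(\cE)=\PP_{\rho_0}(\vartheta_m^{-1}\cE)$, which tends to zero by Lemma~\ref{lem:transfer}(i).
\end{proof}

\subsection{Exponential rejection of distinguishable models}

For a word $w$ in the maps $\cL,\cH_k,\cJ_k$, let $\hat w$ be the same word for $\hat M$. Define the \emph{moment distance} by
\begin{equation}\label{eq:d}
\sd_j(\hat M)^2=\min_{\sigma\in\mathcal S(\HH)}\ \sum_{|w|<4N^4}\big|\Tr\hat w(\sigma)-\Tr w(\rho_j)\big|^2 .
\end{equation}
It is a continuous function of $\hat M$, and any subfamily of the words gives a lower bound for it. We compare it with the total variation distance on a unit time interval,
\[
\delta_j(\hat M)=\min_{\sigma\in\mathcal S(\HH)}\tfrac12\EE_\WW\big|\hat Z^\sigma_1-Z^j_1\big| .
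\]

\begin{lemma}\label{lem:d}
For $\hat M$ in a bounded set, $\delta_j(\hat M)\ge c\,\sd_j(\hat M)$. Moreover, $\sd_j(\hat M)=0$ if and only if $\hat\PP_\sigma=\QQ^j$ for some state $\sigma$.
\end{lemma}

\begin{proof}
Consider the space of pairs of operators, of dimension $2N^2$. Apply Lemma~\ref{lem:seminorm} to the maps $\hat\cL\oplus\cL$, $\hat\cH_k\oplus\cH_k$, $\hat\cJ_k\oplus\cJ_k$ and to $\ell(\sigma,\rho)=\Tr\sigma-\Tr\rho$. For $v=(\sigma,\rho_j)$, the sum in~\eqref{eq:d} is $\|\iota v\|^2$, and
\[
\hat Z^\sigma_t-Z^j_t=\tilde\ell\tilde X_t\iota v ,
\]
where $\tilde X$ solves~\eqref{eq:linear} with the induced, uniformly bounded coefficients. In particular $\iota v=0$ implies $\hat\PP_\sigma=\QQ^j$. The converse follows from the inequality, which we now prove.

If it fails, there is a sequence of such systems and unit vectors $y=\iota v/\|\iota v\|$ with $\EE_\WW|\tilde\ell\tilde X_1y|\to0$. Since $\tilde\ell\tilde X_ty$ is a martingale, the same holds at every $t\le1$. Along a subsequence the dimension is constant, and the coefficients, $\tilde\ell$ and $y$ converge. In the limit, $\tilde\ell\tilde X_ty=0$ for $t\le1$, while $\sum_{|w|<4N^4}|\tilde\ell\tilde wy|^2=1$. This contradicts Lemma~\ref{lem:vanish}.
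\end{proof}

The next proof follows the testing method for posterior consistency~\cite{Schwartz}. It requires no ergodic property of the candidate.

\begin{proposition}[Exponential rejection]\label{prop:reject}
Fix any model $M$ and a bounded set of candidates. There are $c,C>0$ such that, for every candidate $\hat M$ in this set, every $j$ and every $x\ge0$,
\[
\QQ^j\Big(\exists t\ge0:\ \log\frac{\hat Z_t}{Z^j_t}>x-c\,\sd_j(\hat M)^2\,t\Big)\le Ce^{-cx}.
\]
In particular, $\sK_j(\hat M)\ge c\,\sd_j(\hat M)^2$ if $\hat M$ is nonsingular.
\end{proposition}

\begin{proof}
Put $\delta=\delta_j(\hat M)\le1$. The variables $Z^j_1-\hat Z_1^\sigma$ form a compact convex subset of $L^1(\WW)$ at distance $2\delta$ from the origin, and they have mean zero. The Hahn--Banach theorem gives an $\cF_1$-measurable $f$ with values in $[0,1]$ such that $\EE_{\QQ^j}f-\hat\EE_\sigma f\ge\delta$ for all $\sigma$. Let
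\[
\Sigma_m=\sum_{i=0}^{m-1}\big(f\circ\vartheta_i-\EE_{\QQ^j}f\big),\qquad X_m=\exp\big(\delta\Sigma_m+\tfrac78\delta^2m\big).
\]
By the Markov property and Hoeffding's lemma, $X_m$ is a $\hat\PP_{\hat\rho_0}$-supermartingale.

Let $\cE$ be the event that $\delta\Sigma_m\ge-\frac12\delta^2m-x$ for all $m$. Let $\tau$ be the first time at which $\log(\hat Z_t/Z^j_t)$ exceeds $x-\frac3{16}\delta^2t$. On $\cE\cap\{\tau<\infty\}$ we have $X_{\lfloor\tau\rfloor}^{1/2}\hat Z_\tau/Z^j_\tau\ge e^{x/2-1}$. Changing measure at $\tau$ gives
\[
\QQ^j(\cE,\ \tau<\infty)\le e^{1-x/2}\,\hat\EE_{\hat\rho_0}\sup_mX_m^{1/2}\le2e^{1-x/2}.
\]

For states supported in $\HH_j$, put $u(\rho)=\sum_{i\ge0}(\EE_{e^{i\cL}\rho}f-\EE_{\QQ^j}f)$. By (F1), $|u|\le b_0$ for a constant $b_0$ independent of $f$. The sequence $D_m=\Sigma_m+u(\rho(m))$ is a $\QQ^j$-martingale with $D_0=0$ and increments bounded by $b=1+2b_0$. Hence $\exp\big(-(\delta D_m+\frac12\delta^2m)/b^2\big)$ is a supermartingale. Ville's inequality gives $\QQ^j(\cE^c)\le e^{-(x-b_0)/b^2}$. Lemma~\ref{lem:d} completes the proof of the tail bound. The bound on $\sK_j$ follows by integration.
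\end{proof}

\subsection{Augmented and rescaled filters}\label{sec:rescale}

We now prepare the upper bound in~\eqref{eq:intro}. Throughout this subsection $M$ is nonsingular and $j$ is fixed. We first replace $M$ and the nearby candidates by their completions, using the same unitaries $u^k$ for all of them. The enclosures of $M$ do not change.

\paragraph{The register.}
Clicks may permute finitely many subspaces of $\HH_j$. As is usual for matrix products that are not strongly irreducible, we keep track of this permutation. A \emph{frame} is a finite family of nonzero subspaces of $\HH_j$, each invariant under $G$ and the $L_k$, which the $C_k$ permute transitively. Its members have a common dimension, and $\{\HH_j\}$ is a frame. Choose a frame $(\VV_\alpha)_{\alpha\in\mathcal O}$ for which this dimension is minimal.

Let $\mathsf p_k$ be the permutation matrix on $\mathbb C^{\mathcal O}$ induced by $C_k$. The \emph{augmented model} acts on $\mathbb C^{\mathcal O}\otimes\HH$. It has the operators $\II\otimes H$, $\II\otimes L_k$, $\mathsf p_k\otimes C_k$, and one extra diffusive channel $E_\alpha=e_\alpha e_\alpha^*\otimes\II$ for each $\alpha$. Candidates are augmented with the same $\mathsf p_k$ and $E_\alpha$. The augmented propagator acts by
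\begin{equation}\label{eq:register}
e_\alpha\otimes\phi\ \longmapsto\ \xi^\alpha_t\,e_{\alpha_t}\otimes S_t\phi,\qquad
\xi_t^\alpha=\exp\Big(\int_0^tdY_{\alpha_{s-}}(s)-t\Big),
\end{equation}
where $\alpha_t$ is the image of $\alpha$ under the clicks up to time $t$. Given the other channels, the $\xi_t^\alpha$ are independent log-normal variables under $\WW$, with second moment one. So the augmented model started from $e_\alpha\otimes\phi$ gives the original record the law $\PP_\phi$. The same holds for candidates.

\emph{For the rest of this subsection, $M$, $\hat M$, $\HH$, $\cL$ and $S_t$ refer to the augmented models, and the $E_\alpha$ are counted among the $L_k$.} We put $\eps=\|\hat M-M\|$, which is comparable to the original distance. Vectors in the range of $E_\alpha$ are said to have \emph{grade} $\alpha$.

The subspace $\VV=\bigoplus_\alpha e_\alpha\otimes\VV_\alpha$ is an enclosure. It is minimal, since a smaller one would be invariant under the $E_\alpha$ and would yield a frame of smaller dimension. Let $\QQ=\PP_{\rho_\VV}$, with density $Z_t$. Let $\FF$ be the sum of all minimal enclosures $\UU$ with $\PP_{\rho_\UU}=\QQ$.

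Every minimal enclosure $\UU\subset\FF$ has law $\QQ$, because its law is ergodic and dominated by a multiple of $\QQ$. Its invariant state commutes with the $E_\alpha$, by (F1), since $e^{t\cL}$ preserves this property. Consequently, for $t>0$,
\begin{equation}\label{eq:grade}
Z_t\le\|S_t|_\UU\|^2\le C_\UU Z_t,\qquad
\Tr(S_tE_\alpha\rho_\UU S_t^*)=\Tr(S_tE_\alpha\rho_\VV S_t^*).
\end{equation}
The inequalities hold because $\rho_\UU$ has support $\UU$. For the equality, note that by~\eqref{eq:register} the difference of its two sides is $(\xi_t^\alpha)^2z_\alpha$, where $z_\alpha$ does not depend on the register channels. These differences sum to zero. The conditional law of $(\xi_t^\alpha)_\alpha$ has a density, so every $z_\alpha$ vanishes.

\paragraph{The projection onto $\FF$.}
A \emph{module} is a finite-dimensional space $\UU$ with operators indexed like $(G,L_k,C_k)$, subject to no relation. Equivalently, it is a module over the free algebra on these letters. It has a propagator $S_t^\UU$ defined by~\eqref{eq:S}. The submodules of $\HH$ are its enclosures. Call a module $\UU$ \emph{negligible} if
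\[
\EE_\WW\big[\|S^\UU_t\|\,\|S_t^\VV\|\big]\longrightarrow0 .
\]
This expectation is submultiplicative in $t$, so the decay is then exponential.

\begin{lemma}\label{lem:poly}
A module is negligible if and only if its composition factors are. The module $\HH/\FF$ is negligible. There is a noncommutative polynomial $\sq$ that acts as the identity on $\FF$ and as zero on every composition factor of $\HH/\FF$.
\end{lemma}

\begin{proof}
Submodules and quotients of a negligible module are negligible. Conversely, suppose that a submodule and the corresponding quotient are negligible. The propagator at time $m$ is a product of $m$ independent block triangular matrices. Its off-diagonal block is a sum of $m$ products, each with one off-diagonal factor. By independence, each product contributes at most $Ce^{-cm}$ to the expectation. This proves the first assertion.

Let $\HH_R$ be the sum of all minimal enclosures. By (F2), $\EE_\WW\|S_t^{\HH/\HH_R}\|^2\to0$. Hence $\HH/\HH_R$ is negligible, by the Cauchy--Schwarz inequality. If a minimal enclosure $\UU$ has a law different from $\QQ$, the two laws are mutually singular. Their Hellinger affinity $\EE_\WW(Z_t^{\rho_\UU}Z_t)^{1/2}$ then tends to zero, so $\UU$ is negligible. Finitely many such $\UU$ span $\HH_R$ modulo $\FF$. This proves the second assertion.

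The module $\FF$ is a direct sum of simple modules, none of which is negligible, by~\eqref{eq:grade}. So $\FF$ and $\HH/\FF$ have no common composition factor. By the density theorem, arbitrary operators on finitely many pairwise nonisomorphic simple modules are realized by a single polynomial. This gives $\sq$.
\end{proof}

\paragraph{The rescaled filter.}
Write $\sq(M)$ for $\sq(G,L_k,C_k)$. Its spectrum lies in $\{0,1\}$, and its Riesz projection $P$ at $1$ has range $\FF$. For small $\eps$, let $\hat P$ be the Riesz projection of $\sq(\hat M)$ for the disc $|z-1|<\frac12$. Then $\hat P\to P$ as $\eps\to0$.

Apply Lemma~\ref{lem:seminorm} to the operators $\hat G,\hat L_k,\hat C_k$ with $\ell=\hat P$. We obtain a Euclidean space $\tilde\HH$, a tuple $\tilde M=(\tilde G,\tilde L_k,\tilde C_k)$ on it, and a surjection $\iota:\HH\to\tilde\HH$ intertwining $\hat M$ with $\tilde M$, such that
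\begin{equation}\label{eq:iota}
\|\iota v\|^2=\sum_{|w|<(\dim\HH)^2}\|\hat P\hat wv\|^2,\qquad\|\hat Pv\|\le\|\iota v\|\le C\|v\|.
\end{equation}
The tuple $\tilde M$ is bounded uniformly in $\hat M$. The spectrum of any polynomial in $\tilde M$ is contained in that of the same polynomial in $\hat M$. In particular the $\tilde C_k^{-1}$ are uniformly bounded too. Let $\tilde S_t$ be the propagator of $\tilde M$, and $\tilde P$ the Riesz projection of $\sq(\tilde M)$ for the same disc. Then $\tilde S_t\iota=\iota\hat S_t$ and $\tilde P\iota=\iota\hat P$. The operators $\tilde E_\alpha$ decompose $\tilde\HH$ into grades, which $\tilde G$ and $\tilde L_k$ preserve and $\tilde C_k$ permutes according to $\mathsf p_k$.

Every sequence $\hat M_n\to M$ has a subsequence along which $\dim\tilde\HH$ is constant and $(\tilde M_n,\iota_n)$ converges to some $(\tilde M_\infty,\iota_\infty)$. We call the resulting module $\tilde\HH_\infty$ a \emph{limit module}. The grading, the intertwining relations and the inclusion of spectra pass to the limit. In particular $\iota_\infty:\HH\to\tilde\HH_\infty$ is a module map, and $\tilde P_n\to\tilde P_\infty$. The map $\iota_\infty$ need not be surjective.

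\begin{lemma}[Absence of traps]\label{lem:limit}
In a limit module, $\iota_\infty$ is injective on $\FF$, and $\iota_\infty\FF$ is the range of $\tilde P_\infty$. The quotient $\tilde\HH_\infty/\iota_\infty\FF$ is negligible. Every nonzero submodule of $\tilde\HH_\infty$ contains $\iota_\infty\UU$ for some minimal enclosure $\UU\subset\FF$.
\end{lemma}

\begin{proof}
By~\eqref{eq:iota}, $\|\iota_\infty v\|\ge\|Pv\|$, which gives injectivity on $\FF$. Also $\tilde P_\infty\iota_\infty=\iota_\infty P$, and the rank of $\tilde P_n$ is at most $\operatorname{rank}\hat P_n=\dim\FF$. This identifies the range of $\tilde P_\infty$.

Suppose that a composition factor of $\tilde\HH_\infty$ does not occur in $\HH$. By the density theorem, some polynomial acts on it as the identity and is nilpotent on $\HH$. This contradicts the inclusion of spectra. So all composition factors of $\tilde\HH_\infty$ occur in $\HH$. On $\tilde\HH_\infty/\iota_\infty\FF$ the polynomial $\sq$ is nilpotent. The composition factors of this quotient therefore occur in $\HH/\FF$, and Lemma~\ref{lem:poly} shows that it is negligible.

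Finally, \eqref{eq:iota} gives $\|\hat P_nv\|\le\|\iota_n\hat P_nv\|=\|\tilde P_n\iota_nv\|$. As $\iota_n$ is surjective,
\[
\|y\|^2\le\sum_{|w|<(\dim\HH)^2}\|\tilde P_n\,w(\tilde M_n)\,y\|^2\qquad\text{for all }y .
\]
This inequality passes to the limit. Since $\tilde P_\infty$ is a polynomial in $\sq(\tilde M_\infty)$, the submodule generated by any $y\ne0$ meets $\iota_\infty\FF$ in a nonzero submodule. That intersection contains a simple submodule.
\end{proof}

For unit vectors $\psi\in\VV$ and $y\in\tilde\HH$, define
\[
U_t=\frac{\|\tilde S_ty\|}{\|S_t\psi\|}.
\]
The pair $(\psi,y)$ is \emph{matched} if both vectors have the same grade. The normalized pair $(S_t\psi,\tilde S_ty)$ is a strong Markov process under $\PP_\psi$, and matched pairs remain matched. We first show that $U_t$ cannot become large.

\begin{lemma}[Bounded gain]\label{lem:gain}
There is $\kappa_1\ge1$ such that $\EE_\psi\sup_{t\ge0}U_t\le\kappa_1$ for all sufficiently small $\eps$ and all unit vectors $\psi\in\VV$, $y\in\tilde\HH$.
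\end{lemma}

\begin{proof}
It suffices to find a bound valid for large $n$ along any sequence $\hat M_n\to M$ that has a limit module. By Lemma~\ref{lem:limit}, the operator $(\II-\tilde P_\infty)\tilde S_t$ of the limit module factors through the propagator of a negligible quotient. Hence there is $T>0$ such that
\begin{equation}\label{eq:half}
\EE_\WW\big[\|(\II-\tilde P)\tilde S_T\|\,\|S_T^\VV\|\big]<\tfrac12
\end{equation}
in the limit. By continuity in the coefficients, \eqref{eq:half} holds for all large $n$. We drop the index $n$.

Define $z_0=y$ and
\[
z_{i+1}=(\II-\tilde P)\tilde S_{iT,(i+1)T}z_i,\qquad u_{i+1}=\tilde P\tilde S_{iT,(i+1)T}z_i .
\]
For $mT\le t<(m+1)T$ we then have
\begin{equation}\label{eq:duhamel}
\tilde S_ty=\tilde S_{mT,t}z_m+\sum_{i=1}^m\tilde S_{iT,t}u_i .
\end{equation}
The density of $\PP_\psi$ is $\|S_t\psi\|^2$. So~\eqref{eq:half} and the independence of increments under $\WW$ give
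\[
\EE_\psi\frac{\|z_i\|}{\|S_{iT}\psi\|}=\EE_\WW\big[\|z_i\|\,\|S_{iT}\psi\|\big]\le2^{-i},\qquad
\EE_\psi\frac{\|u_i\|}{\|S_{iT}\psi\|}\le C2^{-i}.
\]
By the Markov property and the moment bounds for $\tilde S$, $S$ and $S^{-1}$ on $[0,T]$,
\[
\EE_\psi\sup_{mT\le t<(m+1)T}\frac{\|\tilde S_{mT,t}z_m\|}{\|S_t\psi\|}\le C2^{-m}.
\]
Next, write $u_i=\iota v_i$ with $v_i=\hat Pv_i$. By~\eqref{eq:iota}, $\|v_i\|\le\|u_i\|$ and $\|\tilde S_{iT,t}u_i\|\le C\|\hat S_{iT,t}v_i\|$. Given $\cF_{iT}$, the likelihood ratio $\|\hat S_{iT,t}v_i\|^2/\|S_t\psi\|^2$ is a $\PP_\psi$-martingale for $t\ge iT$. Ville's inequality yields
\[
\EE_\psi\sup_{t\ge iT}\frac{\|\tilde S_{iT,t}u_i\|}{\|S_t\psi\|}\le C\,\EE_\psi\frac{\|u_i\|}{\|S_{iT}\psi\|}\le C2^{-i}.
\]
Insert the last two estimates in~\eqref{eq:duhamel} and sum over $m$ and $i$.
\end{proof}

The next lemma is the central step. From any matched pair, the rescaled filter has a fixed chance of keeping up with the true one for a time of order $\eps^{-2}$.

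\begin{lemma}[Survival]\label{lem:survive}
There is $\kappa_2\in(0,1)$ such that $\PP_\psi(U_t\ge\kappa_2)\ge\kappa_2$ for all sufficiently small $\eps$, all matched pairs and all $t$ with $\eps^2t\le\kappa_2$.
\end{lemma}

\begin{proof}
Otherwise there are $\hat M_n\to M$, times $t_n>0$ with $\eps_n^2t_n\to0$, and matched pairs $(\psi_n,y_n)$ such that $U^{(n)}_{t_n}\to0$ in $\PP_{\psi_n}$-probability. Passing to a subsequence, we may assume that there is a limit module and that $(\psi_n,y_n)\to(\psi,y)$, all these pairs having the same grade $\alpha_0$.

\smallskip
\textit{Step 1: Passage to the limit.}
Put
\[
B_n=Z_{t_n}^{-1/2}S^\VV_{t_n},\qquad\tilde B_n=Z_{t_n}^{-1/2}\tilde S^{(n)}_{t_n}.
\]
By~\eqref{eq:grade}, $B_n$ is bounded. Applying Lemma~\ref{lem:gain} to basis vectors gives $\EE_\QQ\|\tilde B_n\|\le\EE_\WW[\|\tilde S^{(n)}_{t_n}\|\,\|S^\VV_{t_n}\|]\le C$. We may therefore assume that, under $\QQ$, the pair $(B_n,\tilde B_n)$ converges in law to some $(B,\tilde B)$.

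Fix $s\ge0$. By Lemma~\ref{lem:gain} and the Markov property at $t_n$, also $U^{(n)}_{t_n+s}\to0$ in probability. Now split the record at time $s$ instead. Then
\[
\EE_{\psi_n}\min\big\{1,(U^{(n)}_{s+t_n})^2\big\}
=\EE_{\WW\otimes\QQ}\min\big\{\|B_nS_s\psi_n\|^2,\ \|\tilde B_n\tilde S^{(n)}_sy_n\|^2\big\},
\]
where $(S_s,\tilde S_s^{(n)})$ is sampled under $\WW$, independently of $(B_n,\tilde B_n)$. By Fatou's lemma for weak convergence,
\begin{equation}\label{eq:zero}
BS_s\psi\otimes\tilde B\tilde S_sy=0\qquad\text{almost surely},
\end{equation}
where $\tilde S$ is now the propagator of the limit module.

\smallskip
\textit{Step 2: One of the two factors vanishes.}
Let $\tilde\UU$ be the submodule generated by $y$. We claim that, almost surely,
\begin{equation}\label{eq:alt}
\text{for every }\alpha,\qquad BE_\alpha\VV=\{0\}\quad\text{or}\quad\tilde B\tilde E_\alpha\tilde\UU=\{0\}.
\end{equation}
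Fix a value of $(B,\tilde B)$ for which~\eqref{eq:zero} holds $\WW$-almost surely for all rational $s$. Put $G_0=G+\frac12N_J-\frac12\sum_kL_k^2$, and define $\tilde G_0$ likewise. Let $\Gamma\subset GL(\VV)\times GL(\tilde\HH_\infty)$ be the group generated by
\[
(e^{rG_0},e^{r\tilde G_0}),\qquad(e^{rL_k},e^{r\tilde L_k}),\qquad(C_k,\tilde C_k),\qquad r\in\mathbb R .
\]
By It\^o's formula, $S_s\otimes\tilde S_s$ solves a linear equation. Its coefficients generate the same unital algebra as $G_0\otimes\II+\II\otimes\tilde G_0$, $L_k\otimes\II+\II\otimes\tilde L_k$ and $C_k\otimes\tilde C_k$. This algebra contains $g\otimes\tilde g$ for every $(g,\tilde g)\in\Gamma$. Lemma~\ref{lem:vanish} therefore gives
\begin{equation}\label{eq:zariski}
Bg\psi\otimes\tilde B\tilde gy=0
\end{equation}
on $\Gamma$, and hence on its Zariski closure $\mathbf G$.

The identity component $\mathbf G^0$ is an irreducible variety and a normal subgroup of finite index in $\mathbf G$. It contains the above one-parameter groups and preserves every grade. It acts irreducibly on each $E_\alpha\VV$. Indeed, a nonzero proper invariant subspace would have a finite $\mathbf G$-orbit, consisting of $\mathbf G^0$-invariant subspaces that each lie in a single grade. Deleting the register would give a frame of smaller dimension.

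Suppose that~\eqref{eq:alt} fails for some $\alpha$. The vectors $\tilde gy$ span $\tilde\UU$, and each has a single grade. So some $(g_1,\tilde g_1)\in\Gamma$ maps grade $\alpha_0$ to grade $\alpha$ and satisfies $\tilde B\tilde g_1y\ne0$. Thus the second factor in~\eqref{eq:zariski} does not vanish identically on the coset $\mathbf G^0(g_1,\tilde g_1)$. Neither does the first, because the $\mathbf G^0$-orbit of $g_1\psi$ spans $E_\alpha\VV$. On an irreducible variety the product of two nonzero polynomial functions is nonzero. This contradicts~\eqref{eq:zariski} and proves~\eqref{eq:alt}.

\smallskip
\textit{Step 3: The overlap of the two evolutions.}
By Lemma~\ref{lem:limit}, there is a minimal enclosure $\UU\subset\FF$ with $\iota_\infty\UU\subset\tilde\UU$. Put
\[
\Theta_n=\EE_\WW\big[\hat S^{(n)}_{t_n}\rho_\UU S_{t_n}^*\big],\qquad
\eta_{n,\alpha}=Z_{t_n}^{-1/2}\big\|\hat P_n\hat S^{(n)}_{t_n}E_\alpha\rho_\UU^{1/2}\big\| .
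\]
We have $\rho_\UU=\sum_\alpha E_\alpha\rho_\UU E_\alpha$. By~\eqref{eq:grade}, $\|S_{t_n}E_\alpha\rho_\UU^{1/2}\|\le Z_{t_n}^{1/2}\|B_nE_\alpha\|$. Hence
\[
\|\hat P_n\Theta_n\|\le\sum_\alpha\EE_\QQ\big[\eta_{n,\alpha}\|B_nE_\alpha\|\big].
\]
The integrands are bounded in $L^2(\QQ)$, since $\EE_\QQ\eta_{n,\alpha}^2\le\|\hat P_n\|^2$. By~\eqref{eq:iota}, they are at most $\|\tilde B_n\iota_nE_\alpha\rho_\UU^{1/2}\|\,\|B_nE_\alpha\|$, which tends to zero in law by~\eqref{eq:alt}. Therefore $\hat P_n\Theta_n\to0$.

On the other hand, $\eps_n+\eps_n^2t_n\to0$. By Lemma~\ref{lem:overlap}, a subsequence of $\Theta_n$ converges to an operator $\Theta$ with $\cL(\Theta)=0$ and $\|\Theta\|_1=1$. We have just shown that $P\Theta=0$. Also $\Theta=\Theta\Pi_\UU$, since this holds for each $\Theta_n$. From $\Theta=\EE_\WW[S_t\Theta S_t^*]$ we get
\[
\|(\II-\Pi_\FF)\Theta\|\le\EE_\WW\big[\|S_t^{\HH/\FF}\|\,\|S^\UU_t\|\big].
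\]
The right-hand side tends to zero as $t\to\infty$, by~\eqref{eq:grade} and Lemma~\ref{lem:poly}. So the range of $\Theta$ lies in $\FF$, and $\Theta=P\Theta=0$. This is a contradiction.
\end{proof}

\subsection{Quadratic robustness under model mismatch}

We return to the original models and the original record.

\begin{theorem}[Quadratic robustness of the likelihood]\label{thm:robust}
Suppose that $M$ satisfies Assumption~\ref{asm:ns}. There are $\eps_0,c,C>0$, depending only on $M$ and $\hat\rho_0$, such that for every $\hat M$ with $\eps=\|\hat M-M\|\le\eps_0$, every $j$ and every $x\ge0$,
\begin{equation}\label{eq:robust}
\QQ^j\Big(\exists t\ge0:\ \log\frac{Z^j_t}{\hat Z_t}>x+C\eps^2t\Big)\le Ce^{-cx}.
\end{equation}
In particular, $\sK_j(\hat M)\le C\|\hat M-M\|^2$.
\end{theorem}

\begin{proof}
If $\eps=0$, the claim follows from $\hat\rho_0\ge c\rho_j$. Let $\eps>0$, and work first in the augmented models.

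\smallskip
\textit{Step 1: One trial.}
Put $t_\eps=\kappa_2\eps^{-2}$ and $b=\kappa_2^2/(2\kappa_1)<1$. For a matched pair, let $\tau=\inf\{t:U_t<b\}$. By the strong Markov property and Lemma~\ref{lem:gain},
\[
\PP_\psi(\tau\le t_\eps,\ U_{t_\eps}\ge\kappa_2)\le\kappa_1b/\kappa_2=\kappa_2/2 .
\]
Together with Lemma~\ref{lem:survive}, this gives $\PP_\psi(\tau>t_\eps)\ge q:=\kappa_2/2$ for every matched pair.

\smallskip
\textit{Step 2: Renewal.}
Let $\tau_0=0$ and $\tau_i=\inf\{t>\tau_{i-1}:U_t<bU_{\tau_{i-1}}\}$. Let $\nu(t)$ be the number of $i\ge1$ with $\tau_i\le t$. The process $U$ is continuous between clicks. A click multiplies it by at least $(\|\tilde C_k^{-1}\|\,\|C_k\|)^{-1}\ge b'$, for a constant $b'\in(0,1]$. Hence
\[
U_t\ge(bb')^{\nu(t)+1}.
\]
Let $\chi_i=1$ if $\tau_{i-1}=\infty$ or $\tau_i-\tau_{i-1}>t_\eps$, and let $\chi_i=0$ otherwise. By Step~1,
\[
\EE_\psi[e^{-\chi_i}\mid\cF_{\tau_{i-1}}]\le1-q(1-e^{-1})\le e^{-q/2}.
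\]
So $\exp(qm/2-\sum_{i\le m}\chi_i)$ is a supermartingale. Moreover $\sum_{i\le\nu(t)}\chi_i\le t/t_\eps$. By Ville's inequality, with probability at least $1-e^{-x}$,
\[
\nu(t)\le\frac2q\Big(x+\frac t{t_\eps}\Big)\qquad\text{for all }t\ge0 .
\]
Take $\psi=e_\alpha\otimes\phi$ with a unit vector $\phi\in\VV_\alpha$. For small $\eps$ we have $\|\iota\psi\|\ge\|\hat P\psi\|\ge\frac12$, and $y=\iota\psi/\|\iota\psi\|$ is matched with $\psi$. By~\eqref{eq:iota}, $\|\hat S_t\psi\|\ge c\|\tilde S_ty\|$. Thus, for suitable constants,
\[
\Xi=\sup_{t\ge0}\Big(\log\frac{\|S_t\psi\|^2}{\|\hat S_t\psi\|^2}-C\eps^2t\Big)\qquad\text{satisfies}\qquad\EE_\psi e^{c\Xi}\le C .
\]

\smallskip
\textit{Step 3: Return to the observed record.}
Let $(\cF_t)$ again be the filtration of the original record. Its likelihood ratio $\hat Z_t^\phi/Z_t^\phi$ is the conditional expectation of $\|\hat S_t\psi\|^2/\|S_t\psi\|^2$ given $\cF_t$. Jensen's inequality gives
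\[
\exp\Big(c\log\frac{Z_t^\phi}{\hat Z^\phi_t}-cC\eps^2t\Big)\le\EE_\psi\big[e^{c\Xi}\mid\cF_t\big].
\]
Also $\hat Z_t\ge c\hat Z_t^\phi$, and $Z_t^j/Z_t^\phi$ is a $\PP_\phi$-supermartingale. Two applications of Ville's inequality prove~\eqref{eq:robust} with $\PP_\phi$ in place of $\QQ^j$.

The sum of the $\VV_\alpha$ is a nonzero enclosure, so it equals $\HH_j$. Choose a basis $(\phi_i)$ of $\HH_j$ consisting of unit vectors in $\bigcup_\alpha\VV_\alpha$. Then $\rho_j\le C\sum_i\phi_i\phi_i^*$, and so $\QQ^j\le C\sum_i\PP_{\phi_i}$. This proves~\eqref{eq:robust}. The bound on $\sK_j$ follows by integration.
\end{proof}

\begin{remark}\label{rem:nonuniform}
The constants cannot be chosen locally uniformly in the true model. Let the truth be a qubit with $H=0$, $L=\sigma_z$ and $A=\eps\sigma_x$, and let the candidate omit $A$. With $\hat\rho_0=\II/2$ we have $\hat Z_t=e^{-2t}\cosh(2Y(t))$. Under the true law, $Y(t)/t\to0$. Since $s_1\ge0$, we get $\sK_1(\hat M)\ge2$ for every $\eps>0$. When the roles of the two models are exchanged, Theorem~\ref{thm:robust} gives a rate $O(\eps^2)$.
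\end{remark}

\section{Maximum likelihood estimation with a bank of filters}\label{sec:est}

\subsection{Asymptotic behavior of the selection probabilities}

\begin{assumption}[Parametrization]\label{asm:par}
The parameter set $\Lambda\subset\mathbb R^p$ is compact, the map $\lambda\mapsto M(\lambda)$ is Lipschitz, and every $M(\lambda)$ is nonsingular.
\end{assumption}

The Lipschitz condition concerns the operators. If a rate can vanish, one should therefore use its square root as the parameter.

The true model is $M=M(\lambda^*)$, with an arbitrary initial state $\rho_0$, and $\PP=\PP_{\rho_0}$. We write $\sK_j(\lambda)$ and $\sd_j(\lambda)$ for the values at $M(\lambda)$. A \emph{bank} consists of candidates $\hat\lambda_1,\dots,\hat\lambda_{\mathbf n}\in\Lambda$ with positive prior weights $\pi_n(0)$. Let $\hat Z^n_t$ be the likelihood of $M(\hat\lambda_n)$. The selection probabilities are
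\begin{equation}\label{eq:pi}
\pi_n(t)=\frac{\pi_n(0)\hat Z_t^n}{\sum_m\pi_m(0)\hat Z^m_t}.
\end{equation}
These are the traces of the blocks of the augmented filter of~\cite{LXDP}. The estimator $\hat\lambda(t)$ is a candidate that maximizes $\hat Z^n_t$. Let $\hat\lambda_{n^*}$ be a candidate closest to $\lambda^*$.

\begin{theorem}[Parameter selection for general measurements]\label{thm:main}
Suppose that Assumption~\ref{asm:par} holds. There are $h_0,c,C>0$, depending only on the family, on $\lambda^*$ and on $\hat\rho_0$, such that the following holds for every $\rho_0$ and every bank with $|\hat\lambda_{n^*}-\lambda^*|\le h\le h_0$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, $\PP$-almost surely,
\[
\lim_{t\to\infty}\frac1t\log\pi_n(t)=\min_m\sK_\cR(\hat\lambda_m)-\sK_\cR(\hat\lambda_n)\le Ch^2-c\,\sd_\cR(\hat\lambda_n)^2 .
\]
\item For every $x\ge0$, with $\PP$-probability at least $1-C\mathbf ne^{-cx}$,
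\[
\frac{\pi_n(t)}{\pi_{n^*}(t)}\le\frac{\pi_n(0)}{\pi_{n^*}(0)}\exp\Big(x+Ch^2t-c\,\sd_\cR(\hat\lambda_n)^2\,t\Big)\qquad\text{for all }t\ge0,\ n\in[\mathbf n].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The equality in (i) follows from~\eqref{eq:pi} and Proposition~\ref{prop:exp}. For the inequality, apply Proposition~\ref{prop:reject} to $\hat\lambda_n$ and Theorem~\ref{thm:robust} to $\hat\lambda_{n^*}$.

For (ii), work first under $\QQ^j$, where $\cR=j$. Apply Proposition~\ref{prop:reject} to every candidate and Theorem~\ref{thm:robust} to $\hat\lambda_{n^*}$, each with $x/2$ in place of $x$. The density $Z_t^j$ cancels in the ratio. So the exceptional event has $\QQ^j$-probability at most $C\mathbf ne^{-cx}$ for every $j$. Lemma~\ref{lem:transfer}(ii) transfers this bound to $\PP$, with new constants.
\end{proof}

\begin{remark}[The QND case]
In the setting of~\cite{LXDP}, the record under $\QQ^j$ consists of Wiener processes with constant drifts $2\ell_{k,j}$ and Poisson processes with rates $\Gamma_{k,j}$. Then $\sK_j(\hat\lambda_n)=\min_i\mathsf k_j(n,i)$, where
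\[
\mathsf k_j(n,i)=2\sum_k(\hat\ell_{k,n,i}-\ell_{k,j})^2+\sum_k\Big(\hat\Gamma_{k,n,i}-\Gamma_{k,j}+\Gamma_{k,j}\log\frac{\Gamma_{k,j}}{\hat\Gamma_{k,n,i}}\Big).
\]
Condition~2 of~\cite{LXDP} says that, for some $n_0$ and all $j$, the pair $(n_0,j)$ is the unique minimizer of $\mathsf k_j$. Hence \cite[Theorem~3.5]{LXDP} follows from the equality in (i), which only requires the candidates to be nonsingular. The inequality in (i) takes the place of that condition and of the associated grid design.
\end{remark}

\subsection{Identifiability and accuracy}

\begin{condition}[Identifiability]\label{con:id}
For all $j$ and all $\lambda\in\Lambda\setminus\{\lambda^*\}$, we have $\sd_j(\lambda)>0$.
\end{condition}

By Lemma~\ref{lem:d}, this says that no other parameter reproduces one of the laws $\QQ^j$, from any initial state.

A bank is an \emph{$h$-net} if its points are at distance at least $h$ from each other and every point of $\Lambda$ is within $h$ of one of them. The \emph{refined estimator} $\hat\lambda_{\mathrm{ref}}(t)$ is defined, for $4^m\le t<4^{m+1}$, as the estimator of a fixed $2^{-m}$-net applied to the record on $[0,t]$.

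\begin{corollary}[Consistency]\label{cor:cons}
Under Assumption~\ref{asm:par}, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition~\ref{con:id} holds.
\item For each $r>0$ there is $h_r>0$ such that, for every $\rho_0$ and every bank with a candidate within $h_r$ of $\lambda^*$, the total weight of the candidates with $|\hat\lambda_n-\lambda^*|\ge r$ tends to zero almost surely.
\end{enumerate}
When they hold, $h_r$ can be chosen so that the convergence in (b) is exponential, and $\hat\lambda_{\mathrm{ref}}(t)\to\lambda^*$ almost surely.
\end{corollary}

\begin{proof}
Under (a), the continuous function $\min_j\sd_j$ is bounded away from zero on the compact set $\{\lambda\in\Lambda:|\lambda-\lambda^*|\ge r\}$. Theorem~\ref{thm:main}(i) gives (b), with exponential decay.

A $2^{-m}$-net has at most $C2^{mp}$ points. Apply Theorem~\ref{thm:main}(ii) to it with $x=am$, for a large constant $a$. The Borel--Cantelli lemma gives $\sd_\cR(\hat\lambda_{\mathrm{ref}}(t))^2=O(\log t/t)$ almost surely. Under (a), this implies $\hat\lambda_{\mathrm{ref}}(t)\to\lambda^*$.

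If (a) fails, then $\sd_j(\lambda)=0$ for some $j$ and some $\lambda\ne\lambda^*$. Take $\rho_0=\rho_j$ and the bank $\{\lambda^*,\lambda\}$. By Lemma~\ref{lem:d} and the positivity of $\hat\rho_0$, the likelihood of $\lambda$ is at least $cZ^j_t$. The likelihood of $\lambda^*$ divided by $Z_t^j$ is a nonnegative $\QQ^j$-supermartingale, so it is almost surely bounded. The weight of $\lambda$ therefore stays away from zero, and (b) fails.
\end{proof}

\begin{condition}[First-order identifiability]\label{con:first}
There is $c_0>0$ such that $\sd_j(\lambda)\ge c_0|\lambda-\lambda^*|$ for all $j$ and all $\lambda\in\Lambda$.
\end{condition}

\begin{theorem}[Accuracy and observation time]\label{thm:acc}
Suppose that Assumption~\ref{asm:par} and Condition~\ref{con:first} hold. There are $h_0,c,C>0$, depending only on the family, on $\lambda^*$ and on $\hat\rho_0$, such that for every $\rho_0$, every $h$-net with $h\le h_0$, every $r\ge Ch$ and every $T\ge h^{-2}$,
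\begin{equation}\label{eq:acc}
\PP\big(\exists t\ge T:\ |\hat\lambda(t)-\lambda^*|>r\big)\le Ce^{-cr^2T}.
\end{equation}
Moreover,
\[
\limsup_{t\to\infty}\sqrt{\frac t{\log\log t}}\ \big|\hat\lambda_{\mathrm{ref}}(t)-\lambda^*\big|\le C,\qquad\PP\text{-a.s.}
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}(ii), it suffices to prove~\eqref{eq:acc} under each $\QQ^j$. Put $r_n=|\hat\lambda_n-\lambda^*|$. By Condition~\ref{con:first}, Proposition~\ref{prop:reject} holds with $3ar_n^2$ in place of $c\,\sd_j(\hat\lambda_n)^2$, for some $a>0$. Apply it with $x=ar_n^2T$ to each candidate with $r_n>r$. Outside an event of probability $Ce^{-cr_n^2T}$,
\[
\log(\hat Z^n_t/Z_t^j)\le-2ar_n^2t<-2ar^2t\qquad\text{for all }t\ge T .
\]
Apply Theorem~\ref{thm:robust} to $\hat\lambda_{n^*}$ with $x=ar^2T$. If $r/h$ is large enough, then outside an event of probability $Ce^{-cr^2T}$,
\[
\log(\hat Z_t^{n^*}/Z^j_t)\ge-ar^2T-Ch^2t\ge-2ar^2t\qquad\text{for all }t\ge T .
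\]
Outside these events, no candidate with $r_n>r$ maximizes the likelihood after time $T$. For each integer $k\ge1$, the net has at most $Ck^p$ points within distance $kh$ of $\lambda^*$. Since $h^2T\ge1$,
\[
\sum_{n:\,r_n>r}e^{-cr_n^2T}\le e^{-cr^2T/2}\sum_ne^{-cr_n^2/(2h^2)}\le Ce^{-cr^2T/2}.
\]
This proves~\eqref{eq:acc}. For the last assertion, take $h=2^{-m}$, $T=4^m$ and $r=a'2^{-m}\sqrt{\log m}$ with $a'$ large, and apply the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
These orders cannot be improved in general. For $N=1$ and a single channel $L=\lambda\in\mathbb R$, the record is a Wiener process with drift $2\lambda^*$. Then $\sK_1(\lambda)=2(\lambda-\lambda^*)^2$, and $\hat\lambda(t)$ is the candidate closest to $Y(t)/(2t)$. For $\lambda^*$ interior to an interval $\Lambda$, the exponent $r^2T$ is that of the Gaussian tail, and the almost sure rate is that of the law of the iterated logarithm.
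\end{remark}

\subsection{Estimating Hamiltonian parameters}

Under QND measurements the record carries no information about the Hamiltonian~\cite{LXDP}. For other measurements, Condition~\ref{con:first} can often be checked on a single stationary mean.

Suppose that every generator $\cL_\lambda$ has a unique invariant state $\rho_\lambda$. Then zero is a simple root of its characteristic polynomial $\chi_\lambda$. The polynomials $f_\lambda(z)=\chi_\lambda(z)/(z\chi_\lambda'(0))$ have degree $N^2-1$, and their coefficients are bounded on $\Lambda$. We have $f_\lambda(\cL_\lambda)\sigma=\rho_\lambda$ for every state $\sigma$, and $f_\lambda(\cL_{\lambda^*})\rho_{\lambda^*}=\rho_{\lambda^*}$. Keeping only the words $\cJ_k\cL^m$ in~\eqref{eq:d}, we obtain
\[
\sd_1(\lambda)\ge c\,\big|\Tr\cJ_{k,\lambda}(\rho_\lambda)-\Tr\cJ_{k,\lambda^*}(\rho_{\lambda^*})\big| .
\]
The same holds with $\cH_k$ in place of $\cJ_k$.

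As an example, consider a driven two-level atom with $H=\lambda\sigma_x/2$ and unit decay rate. Its fluorescence is counted with efficiency $\zeta\in(0,1]$ and dark count rate $\theta>0$. The Kraus operators of the counter are $\sqrt\zeta\,\sigma_-$ and $\sqrt\theta\,\II$, and $A=\sqrt{1-\zeta}\,\sigma_-$. The invariant state is unique, and the stationary click rate is $\theta+\zeta\lambda^2/(1+2\lambda^2)$. This has a positive derivative for $\lambda>0$. Hence Theorem~\ref{thm:acc} applies to the Rabi frequency on every compact interval $\Lambda\subset(0,\infty)$.

\subsection{Singular counting channels}

For QND models, Assumption~\ref{asm:ns} is equivalent to positivity of the counting intensities. For general models, positivity is not enough.

\begin{proposition}[Failure for singular counters]\label{prop:counter}
There are models $M$, $M'\ne M$ and $\hat M_n\to M$ on $\mathbb C^3$, with all counting intensities bounded below by a common positive constant, and a sector $j$ of $M$, with the following properties. Under $\QQ^j$, every $\hat M_n$ loses log-likelihood at the same rate $\kappa>0$, and every bank $\{\hat M_n,M'\}$ selects $M'$ almost surely.
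\end{proposition}

\begin{proof}
Fix $0<a_1<a_2<a_3<1$ and put $b_i=(1-a_i^2)^{1/2}$. The model $M_\eps$ has $H=0$, two counters and no other channel. Counter~1 has the single nonzero Kraus operator $C_\eps=R_\eps\operatorname{diag}(a_1,a_2,a_3)$, where $R_\eps$ rotates the plane spanned by $e_1,e_2$ through the angle $\eps$. Counter~2 has the Kraus operators $b_1e_1e_1^*$, $b_2e_3e_2^*$ and $b_3e_3e_3^*$. The intensities are at least $a_1^2$ and $b_3^2$. Since $G=-\II/2$, the state is constant between clicks. Let $M=M_0$, and let $j$ be the sector of $\mathbb Ce_1$. Under $\QQ^j$ the counters are independent Poisson processes with rates $a_1^2$ and $b_1^2$.

For small $\eps>0$, the upper $2\times2$ block of $C_\eps$ has real eigenvalues $\mu_1<\mu_2$ close to $a_1,a_2$. Its first entry $u=a_1\cos\eps$ satisfies $(u-\mu_1)(u-\mu_2)=a_1a_2\sin^2\eps>0$, so $u<\mu_1$. Therefore
\[
\langle e_1,C_\eps^me_1\rangle=\frac{(\mu_2-u)\mu_1^m+(u-\mu_1)\mu_2^m}{\mu_2-\mu_1}
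\]
is negative for large $m$. At $\eps=0$ it is positive. By continuity there are $\eps_n\to0$ and integers $m_n$ with $\langle e_1,C_{\eps_n}^{m_n}e_1\rangle=0$. Let $\hat M_n=M_{\eps_n}$.

Almost surely, the record contains a click of counter~2, followed by exactly $m_n$ clicks of counter~1 and another click of counter~2. After the first of these clicks, the filter of $\hat M_n$ is a mixture of $e_1$ and $e_3$. After the next $m_n$, it is a mixture of $e_2$ and $e_3$. After the last, it equals $e_3e_3^*$, and it stays there. So $t^{-1}\log(Z^j_t/\hat Z_t)$ tends to the relative entropy rate $\kappa>0$ of the Poisson rates $(a_1^2,b_1^2)$ with respect to $(a_3^2,b_3^2)$.

Obtain $M'$ from $M_0$ by changing $a_1$, and with it $b_1$, slightly. Since $\hat\rho_0\ge c\,e_1e_1^*$, its loss rate is at most the relative entropy rate of the old Poisson rates with respect to the new ones. This is smaller than $\kappa$ if the change is small enough.
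\end{proof}

This failure can be avoided by processing the data.

\begin{corollary}[Artificial dark counts]\label{cor:dither}
Let $\lambda\mapsto M(\lambda)$ be any Lipschitz family on a compact set $\Lambda\subset\mathbb R^p$, and fix $\theta>0$. Add to each counting record an independent Poisson process of rate $\theta$, and run the filters with $\cJ_k+\theta\,\mathrm{id}$ in place of $\cJ_k$. The modified family satisfies Assumption~\ref{asm:par}. It satisfies Condition~\ref{con:id}, or Condition~\ref{con:first}, exactly when the original family does. Thus Theorem~\ref{thm:main}, Corollary~\ref{cor:cons} and Theorem~\ref{thm:acc} apply to the modified record, with no nonsingularity assumption on the original models.
\end{corollary}

\begin{proof}
The modified record is the record of the model obtained by appending the Kraus operator $\sqrt\theta\,\II$ to each counter. This model is nonsingular, and it has the same generator and the same enclosures. The new words of length less than $4N^4$ are obtained from the old ones by an invertible triangular transformation that does not depend on $\lambda$. Hence the moment distances change by factors bounded above and away from zero.
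\end{proof}

\section{Conclusion}

A filter with model error $\eps$ loses log-likelihood at rate $O(\eps^2)$ against any fixed nonsingular jump--diffusion SME in finite dimension. For Lipschitz families on compact parameter sets, this extends off-grid parameter selection from QND to general measurements, with identifiability in place of conditions on the grid. Singular counters are covered after adding artificial clicks.

The constants come from compactness arguments, and Remark~\ref{rem:nonuniform} shows that those of Theorem~\ref{thm:robust} must degenerate near some reducible models. It remains open to bound them explicitly in terms of the true model, and to treat infinite-dimensional systems.

\appendix

\section{Linear stochastic equations}\label{app:linear}

Under $\WW$, consider a matrix equation with constant coefficients,
\begin{equation}\label{eq:X}
dX_t=\Big[a_0\,dt+\sum_ka_k\,dY_k+\sum_kb_k\,d\sN_k\Big]X_{t-},\qquad X_0=\II .
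\end{equation}
We use the following standard consequences of the Burkholder--Davis--Gundy and Gr\"onwall inequalities. For $1\le q<\infty$ and coefficients in a bounded set, $\EE_\WW\sup_{s\le t}\|X_s\|^q\le Ce^{Ct}$, and $X_t$ depends continuously on the coefficients in $L^q$. If every $\II+b_k$ is invertible, then $X_t$ is invertible. By It\^o's formula, the transpose of $X_t^{-1}$ then solves an equation of the same form, so it satisfies the same moment bounds.

\begin{lemma}\label{lem:vanish}
Let $\ell$ be a linear map and $v$ a vector. If $\ell X_tv=0$ almost surely for every rational $t\in[0,1)$, then $\ell wv=0$ for every word $w$ in the coefficients of~\eqref{eq:X}.
\end{lemma}

\begin{proof}
By right continuity, the process $\ell X_tv$ vanishes on $[0,1)$. Its jumps vanish, so
\[
\EE_\WW\int_0^1\|\ell b_kX_tv\|^2dt=\EE_\WW\int_0^1\|\ell b_kX_{t-}v\|^2d\sN_k=0 .
\]
Its covariation with each $Y_k$ vanishes, and then so does its drift. By right continuity, $\ell b_kX_tv$, $\ell a_kX_tv$ and $\ell a_0X_tv$ all vanish on $[0,1)$. Iterate, and evaluate at $t=0$.
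\end{proof}

\begin{lemma}[Adapted seminorm]\label{lem:seminorm}
Let $a_1,\dots,a_r$ be operators of norm at most $b$ on $\mathbb C^D$, and let $\ell$ be a linear map from $\mathbb C^D$ to a Hilbert space. There are $D'\le D$, a surjection $\iota:\mathbb C^D\to\mathbb C^{D'}$ and linear maps $\tilde a_i$, $\tilde\ell$ on $\mathbb C^{D'}$ such that
\[
\|\iota v\|^2=\sum_{|w|<D^2}\|\ell wv\|^2,\qquad\tilde a_i\iota=\iota a_i,\qquad\tilde\ell\iota=\ell,\qquad\|\tilde\ell\|\le1,\qquad\|\tilde a_i\|\le C .
\]
The constant $C$ depends only on $b$, $r$ and $D$.
\end{lemma}

\begin{proof}
Let $|v|^2$ denote the sum. Put $\mathcal T(X)=\sum_ia_i^*Xa_i$ and $u_m=\langle v,\mathcal T^m(\ell^*\ell)v\rangle\ge0$. Then
\[
|v|^2=\sum_{m=0}^{D^2-1}u_m,\qquad\sum_i|a_iv|^2=\sum_{m=1}^{D^2}u_m .
\]
The Cayley--Hamilton theorem for $\mathcal T$ gives $u_{D^2}\le C\sum_{m<D^2}u_m$. Hence $|a_iv|\le C|v|$. Take for $\iota$ the quotient map by the kernel of the seminorm $|\cdot|$, written in an orthonormal basis of the quotient.
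\end{proof}

\section{The two-sided generator}

The generator $\mathcal N_\Delta$ below is the one used in~\cite{GM,CBG} to compute overlaps of output states. We need it when $\ker\cL$ has arbitrary dimension.

\begin{lemma}\label{lem:overlap}
Let $M$ be a perfect model. There is $C>0$ with the following property. For every perfect $\hat M$ with $\eps=\|\hat M-M\|$ small enough, every $t\ge0$ and every $X\in\ker\cL$ with $\|X\|_1=1$, there is $X'\in\ker\cL$ with $\|X'\|_1=1$ and
\[
\big\|\EE_\WW[\hat S_tXS_t^*]-X'\big\|_1\le C(\eps+\eps^2t).
\]
\end{lemma}

\begin{proof}
Write $\hat M=M+\Delta$. By It\^o's formula, $\EE_\WW[\hat S_tXS_t^*]=e^{t\mathcal N_\Delta}X$, where
\[
\mathcal N_\Delta(X)=\hat GX+XG^*+\sum_k\hat L_kXL_k^*+\sum_k\hat C_kXC_k^* .
\]
For $X=uv^*$, the Cauchy--Schwarz inequality gives $\|e^{t\mathcal N_\Delta}X\|_1\le\|u\|\|v\|$. By the singular value decomposition, $e^{t\mathcal N_\Delta}$ is a contraction in trace norm. In particular, zero is a semisimple eigenvalue of $\mathcal N_0=\cL$.

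Let $\mathcal I_\Delta$ be the restriction to $\ker\cL$ of the Riesz projection of $\mathcal N_\Delta$ for a small disc around zero. For small $\Delta$ it is an isomorphism onto the range of that projection. It depends smoothly on $\Delta$, and $\|\mathcal I_\Delta X-X\|_1\le C\eps\|X\|_1$. The operator $\mathcal M_\Delta=\mathcal I_\Delta^{-1}\mathcal N_\Delta\mathcal I_\Delta$ on $\ker\cL$ is smooth in $\Delta$ and vanishes at $\Delta=0$. Hence
\[
\mathcal M_\Delta=\mathcal M'_\Delta+O(\eps^2),
\]
with $\mathcal M'_\Delta$ real-linear in $\Delta$. Contractivity gives, for all $t\ge0$ and $X\in\ker\cL$,
\begin{equation}\label{eq:M}
\|e^{t\mathcal M_\Delta}X\|_1\le(1+C\eps)\|X\|_1,\qquad\|e^{t\mathcal N_\Delta}X-e^{t\mathcal M_\Delta}X\|_1\le C\eps\|X\|_1 .
\end{equation}
In the first inequality, replace $\Delta$ by $r\Delta$ and $t$ by $t/|r|$, and let $r\to0$ from either side. This shows that both $e^{t\mathcal M'_\Delta}$ and $e^{-t\mathcal M'_\Delta}$ are contractions, so they are isometries. Put $X'=e^{t\mathcal M_\Delta'}X$. Duhamel's formula gives $\|e^{t\mathcal M_\Delta}X-X'\|_1\le C\eps^2t$. The second inequality in~\eqref{eq:M} completes the proof.
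\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AEV} A.~Avila, A.~Eskin and M.~Viana. Continuity of the Lyapunov exponents of random matrix products. arXiv:2305.06009, 2023.

\bibitem{BH} A.~Barchielli and A.~S. Holevo. Constructing quantum measurement processes via classical stochastic calculus. \emph{Stochastic Process. Appl.} 58:293--317, 1995.

\bibitem{Barrientos} P.~G. Barrientos. Pointwise H\"older continuity of Lyapunov exponents of random matrix products. arXiv:2610.12698, 2026.

\bibitem{BN} B.~Baumgartner and H.~Narnhofer. The structures of state space concerning quantum dynamical semigroups. \emph{Rev. Math. Phys.} 24:1250001, 2012.

\bibitem{Belavkin} V.~P. Belavkin. Quantum stochastic calculus and quantum nonlinear filtering. \emph{J. Multivariate Anal.} 42:171--201, 1992.

\bibitem{BGaP} T.~Benoist, F.~Gamboa and C.~Pellegrini. Quantum non demolition measurements: parameter estimation for mixtures of multinomials. \emph{Electron. J. Stat.} 12:555--571, 2018.

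\bibitem{BGrP} T.~Benoist, L.~Greggio and C.~Pellegrini. Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements. arXiv:2407.18864, 2024.

\bibitem{BAP} M.~Bompais, N.~H. Amini and C.~Pellegrini. Parameter estimation for quantum trajectories: convergence result. arXiv:2204.00343, 2022.

\bibitem{CBG} C.~Catana, L.~Bouten and M.~Gu\c{t}\u{a}. Fisher informations and local asymptotic normality for continuous-time quantum Markov processes. arXiv:1407.5131, 2014.

\bibitem{CG} B.~A. Chase and J.~M. Geremia. Single-shot parameter estimation via continuous quantum measurement. \emph{Phys. Rev. A} 79:022314, 2009.

\bibitem{CvH} P.~Chigansky and R.~van Handel. Model robustness of finite state nonlinear filtering over the infinite time horizon. \emph{Ann. Appl. Probab.} 17:688--715, 2007.

\bibitem{FK} H.~Furstenberg and Y.~Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.} 46:12--32, 1983.

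\bibitem{GW} J.~Gambetta and H.~M. Wiseman. State and dynamical parameter estimation for open quantum systems. \emph{Phys. Rev. A} 64:042105, 2001.

\bibitem{GM} S.~Gammelmark and K.~M{\o}lmer. Fisher information and the quantum Cram\'er--Rao sensitivity limit of continuous measurements. \emph{Phys. Rev. Lett.} 112:170401, 2014.

\bibitem{GKG} F.~Girotti, J.~Kiukas and M.~Gu\c{t}\u{a}. Asymptotic statistical theory of irreducible quantum Markov chains. arXiv:2603.20761, 2026.

\bibitem{KN} M.~Kobayashi and S.~Nakajima. Parameter estimation for diffusive stochastic master equations in continuously observed quantum systems. arXiv:2609.10291, 2026.

\bibitem{LXDP} W.~Liang, S.~Xiao, D.~Dong and I.~R. Petersen. Parameter estimation for jump-diffusion stochastic master equations. arXiv:2509.19862, 2025.

\bibitem{Pellegrini} C.~Pellegrini. Markov chains approximation of jump-diffusion stochastic master equations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46:924--948, 2010.

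\bibitem{Ribet} K.~A. Ribet. A modular construction of unramified $p$-extensions of $\mathbb Q(\mu_p)$. \emph{Invent. Math.} 34:151--162, 1976.

\bibitem{SW} S.~G. Schirmer and X.~Wang. Stabilizing open quantum systems by Markovian reservoir engineering. \emph{Phys. Rev. A} 81:062306, 2010.

\bibitem{Schwartz} L.~Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4:10--26, 1965.

\bibitem{Six} P.~Six, P.~Campagne-Ibarcq, L.~Bretheau, B.~Huard and P.~Rouchon. Parameter estimation from measurements along quantum trajectories. In \emph{54th IEEE Conference on Decision and Control}, pages 7742--7748, 2015.

\end{thebibliography}

\end{document}
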